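\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Convergence Exponent of MCTS\\ with Voronoi Observation Widening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voro-POMCPOW, introduced by Kong and Indelman, plans in POMDPs with continuous observations by combining a polynomial exploration bonus with a growing Voronoi partition. Its analysis freezes the partition. We ask how fast the solver converges as it actually runs, where an action receives finer cells only if it is selected and may look poor until it has them. For H\"older-regular POMDPs we determine the worst-case error after $n$ simulations. Up to logarithmic factors it is $n^{-1/q}$, where $q$ is given by an explicit recursion in the bonus and widening exponents. No action gap is assumed. With $L$ observations of dimension $k$ and smoothness $\alpha$, the published default bonus gives $q=4+(2^{L+1}-2)k/\alpha$ even with the best widening exponents. For the parameters of the published experiment the worst-case rate is $n^{-1/44}$. The exponential dependence on $L$ persists on a single POMDP that does not vary with $n$. The recursion also identifies the repair: matching the bonus to the depth gives $q=2+Lk/\alpha$, and we characterize all parameter choices that attain this value.
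\end{abstract}

\section{Introduction}
Partially Observable Markov Decision Processes (POMDPs) describe an agent that must act on noisy measurements of a hidden state. Large instances are usually solved online by Monte Carlo Tree Search (MCTS), as in POMCP~\citep{Silver10}. Continuous observations never repeat, so solvers limit the number of observation branches by progressive widening~\citep{Sunberg18}.

\citet{Kong26} proposed a solver of this kind that needs no observation likelihoods. Their Voro-POMCPOW keeps some sampled observations as centers and routes every other observation to the nearest center. It selects actions with the polynomial bonus of \citet{Shah22}. Their error bound adds a partitioning loss to a search error of order $n^{-1/2}$, computed for a frozen partition. The constant in the search error depends on the smallest action gap and the smallest cell probability of the frozen tree. Both change with $n$, so the bound does not give a convergence rate for the running solver.

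Freezing also hides a feedback loop. Each simulation is an episode played by a policy that sees only cells, so a coarse partition biases the value of an action \emph{downward}. Cells are refined only when the action is selected, and the action is selected only when its estimate plus its bonus is competitive. An optimal action can therefore be starved of the simulations that would reveal its value. \emph{What does this feedback cost?}

This work answers the question at the level of exponents. Say that a node has exponent $q$ if it needs about $\eps^{-q}$ visits to reach accuracy $\eps$. A layer of Voronoi cells adds at least $k/\alpha$ to the exponent. A layer of action selection has one exponent that it preserves, and it \emph{multiplies} any excess over that value. Each layer of cells creates a new excess, and every decision above it amplifies that excess.

The contributions are the following.
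\begin{itemize}
\item We prove a gap-free finite-time bound for Voro-POMCPOW with evolving cells and without reassignment of old samples (Theorem~\ref{thm:upper}).
\item We prove a lower bound with the same exponent for every admissible choice of bonus and widening parameters (Theorem~\ref{thm:lower}), and a lower bound on one fixed POMDP (Theorem~\ref{thm:fixed}).
\item We show that every fixed depth-independent bonus in this family has an exponent that grows exponentially with the horizon. We characterize the parameters that give the smallest exponent, which is linear in the horizon (Corollary~\ref{cor:design}).
\end{itemize}

\section{Background}
For finite branching, \citet{Shah22} prove that MCTS with a polynomial bonus converges at rate $n^{-1/2}$, with gap-dependent constants. Their approach has been carried to power-mean backups~\citep{Dam24}, continuous actions~\citep{Mao20,Dam25} and POMDPs~\citep{Kong26,Laouar26}.

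For infinite branching, \citet{Auger13} obtain polynomial rates for progressive widening in fully observable MDPs. The ideas of propagating a rate backward through the tree, and of letting exploration and widening exponents depend on depth, are theirs. Their search continues from stored successor states. A Voronoi child instead receives fresh hidden states from a cell that keeps shrinking. \citet{Sokota21} group sampled states by proximity and give asymptotic guarantees. The POMDP guarantees of \citet{Lim20,Lim23} concern particle methods that evaluate observation likelihoods.

On the negative side, \citet{Coquelin07} and \citet{Orseau24} show that polynomial UCT can need a number of simulations doubly exponential in the depth of a deterministic chain. We borrow their device of a safe action that starves a better one. Their bounds concern finite trees as the depth grows. Here the depth is fixed, and the interaction with widening changes the power of $n$ itself. To our knowledge, neither a gap-free rate nor a lower bound was known for Voronoi observation widening.

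\section{Preliminary}
\subsection{Partially Observable Markov Decision Processes}
Decisions are made at depths $t=0,\dots,L$, where $L\ge1$. At depth $t$ the agent chooses one of at most $A$ actions and earns $r_t(x_t,a_t)\in[-1,1]$. If $t<L$, the hidden state moves to $x_{t+1}$ and emits an observation $z_{t+1}$ in a metric space $(\CZ,D)$. All spaces are standard Borel, and the models and action sets may depend on $t$. Returns are bounded by $V_{\max}=L+1$.

For a history $h=(a_0,z_1,\dots,a_{t-1},z_t)$, let $r(h,a)$ be the expected reward and $P(\cdot\mid h,a)$ the law of the next observation. The optimal values satisfy
\[
Q^*(h,a)=r(h,a)+\int V^*(haz)\,P(dz\mid h,a),\qquad V^*(h)=\max_aQ^*(h,a),
\]
with no integral at depth $L$. We write $V^*$ and $Q^*(a)$ for the values at the root.

\subsection{Voro-POMCPOW}
The solver is Algorithm~2 of \citet{Kong26}, restated in Appendix~\ref{app:alg} with depth-dependent parameters. Suppose a node at depth $t$ has been visited $N$ times, and an action has been selected there $s$ times. The \emph{index} of the action is its mean return plus
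\begin{equation}\label{eq:bonus}
B_t(N,s)=\beta_t\left(\frac{N^{\theta_t}}{s}\right)^{p_t}.
\end{equation}
Untried actions have infinite index, and an action of largest index is selected. If it has at most $k_zs^{w_t}$ centers, the sampled observation becomes a new center, and the simulation ends with a rollout of uniformly random actions. Otherwise the sampled next state is passed to the child of the nearest center. The output $\hat V_n$ is the mean of the first $n$ returns at the root.

The parameters are \emph{admissible} if $\beta_t,k_z>0$, $p_t\in(0,1]$, $\theta_t,w_t\in(0,1)$, and
\[
f_t:=\frac1{p_t(1-\theta_t)}\ge2 .
\]
The last condition says that $B_t(N,N)=\beta_tN^{-1/f_t}$ decays no faster than sampling noise. We consider only admissible parameters. The closed-form design of \citet{Kong26} is $\theta_t=\eta$ and $p_t=1-\eta$, with $\eta\in[1/2,1)$. Their experiment uses $\eta=w_t=1/2$ and three decisions, which is $L=2$ here. Since the $\beta_t$ are arbitrary, a discount factor or a change of reward scale affects only constants.

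\section{Finite-time Analysis at a Single Node}
We begin with action selection alone and drop the subscript $t$. The result is deterministic, so the returns may be dependent and non-stationary. Its hypothesis concerns only one action.

\begin{theorem}[Exponent of Action Selection]\label{thm:node}
Consider a node that uses the bonus \eqref{eq:bonus}. Let $\mu\le V_{\max}$, $u>0$ and $\Lambda\ge1$. Suppose that for some action, and every count $s\ge1$ that it reaches, the mean of its first $s$ returns is at least $\mu-\Lambda s^{-1/u}$. Then, for every count $N\ge1$ that the node reaches, the mean of its first $N$ returns is at least
\[
\mu-C\Lambda^{C}N^{-1/q},\qquad q=f+\frac{(u-f)_+}{\theta}.
\]
The constant $C$ depends only on $\beta,p,\theta,u,A$ and $V_{\max}$.
\end{theorem}
\begin{proofsketch}
Uniformly in $s$, the bonus covers the deficit $\Lambda s^{-1/u}$ up to order $N^{-1/q}$. So every action had an index close to $\mu$ or above it when it was last selected. The full proof is in Appendix~\ref{app:node}.
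\end{proofsketch}

The map $u\mapsto q$ fixes $f$ and has slope $1/\theta>1$ to the right of $f$. For the default bonus $N^{1/4}/\sqrt s$, the fixed point is $4$ and the slope is $2$.

\section{Finite-time Analysis in Continuous POMDPs}
\subsection{The Exponent Recursion}
Let $k\ge1$ be the dimension of the observations and $\alpha\in(0,1]$ the smoothness, in the sense defined below. Put $d=k/\alpha$. Set $u_L=2$ and define
\begin{equation}\label{eq:rec}
q_t=f_t+\frac{(u_t-f_t)_+}{\theta_t}\quad(t\le L),\qquad
u_t=\max\Bigl\{\frac d{w_t},\ \frac{q_{t+1}}{1-w_t}\Bigr\}\quad(t<L).
\end{equation}
Here $q_t$ will be the exponent of a node at depth $t$, and $u_t$ the exponent of one of its actions. After $s$ selections an action has about $s^{w_t}$ cells. Their width costs $s^{-w_t/d}$, and each child has received about $s^{1-w_t}$ visits. These two effects give the two terms in $u_t$.

\subsection{Theoretical Analysis}
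\begin{assumption}[Ball mass]\label{ass:ball}
The diameter of $\CZ$ is at most $1$. For all $h,a,z$ and $0<\rho\le1$, the closed ball $B_Z(z,\rho)$ satisfies
$K^{-1}\rho^k\le P(B_Z(z,\rho)\mid h,a)\le K\rho^k$.
\end{assumption}

\begin{assumption}[H\"older action values]\label{ass:holder}
If two histories $h,h'$ have the same actions, and have observations $(z_i)$ and $(z_i')$, then
$|Q^*(h,a)-Q^*(h',a)|\le H\sum_iD(z_i,z_i')^\alpha$ for every $a$.
\end{assumption}

Let $\CM$ be the class of POMDPs satisfying both assumptions, for fixed $(L,A,k,\alpha,K,H)$. From now on, $c$ and $C$ are positive constants that depend only on these numbers and on the solver parameters.

\begin{remark}[Justification for Assumptions]\label{rem:ass}
Suppose the sensor has a density $o(z\mid x)$ with respect to a probability measure that satisfies Assumption~\ref{ass:ball}, and that $|\log o(z\mid x)-\log o(z'\mid x)|\le H_0D(z,z')^\alpha$. Then all predictive densities lie in $[e^{-H_0},e^{H_0}]$. Changing the observations multiplies the posterior density of a hidden path by at least $\exp(-2H_0\sum_iD(z_i,z_i')^\alpha)$, so the belief moves by at most $2H_0\sum_iD(z_i,z_i')^\alpha$ in total variation. Since $Q^*$ is $2V_{\max}$-Lipschitz in that distance, both assumptions hold, whatever the transitions. This covers the modified Light-Dark model of \citet{Kong26}, with $d=1$ after rescaling the metric.
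\end{remark}

\begin{theorem}[Upper Bound for the Running Solver]\label{thm:upper}
Let $n\ge1$, $\delta\in(0,1)$ and $\ell=\log(en/\delta)$. For every POMDP in $\CM$, with probability at least $1-\delta$,
\[
-C\sqrt{\ell/n}\ \le\ V^*-\hat V_n\ \le\ C\ell^Cn^{-1/q_0},
\]
and the most visited root action $\hat a$ satisfies $V^*-Q^*(\hat a)\le C\ell^Cn^{-1/q_0}$.
\end{theorem}
\begin{proofsketch}
We charge each child the radius that its cell had when it was created. This covers all samples it has ever received. Old children are charged heavily, but they receive a small share of the visits. We then alternate this estimate with Theorem~\ref{thm:node}. The full proof is in Appendix~\ref{app:upper}.
\end{proofsketch}

Our \textit{main theorem} shows that every loss in the recursion occurs. For the lower bounds, let $k$ be an integer, $A\ge2$, $K\ge2^k$ and $H>0$.

\begin{theorem}[Exact Worst-Case Exponent]\label{thm:lower}
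For every sufficiently large $n$, there is a finite-state POMDP in $\CM$ with $V^*-\EE\hat V_n\ge c\,n^{-1/q_0}$. Consequently,
\[
c\,n^{-1/q_0}\ \le\ \sup_{\CM}\EE|\hat V_n-V^*|\ \le\ C(\log n)^Cn^{-1/q_0}.
\]
If $u_0>f_0$, then on the same POMDP $\PP\bigl(V^*-Q^*(\hat a)\ge c\,n^{-1/q_0}\bigr)\ge c$.
\end{theorem}
\begin{proofsketch}
Four constructions realize the four branches of \eqref{eq:rec}. They use a near tie, a signal finer than the cells, an irrelevant observation that splits the visits, and a safe action that starves a slow one. They can be nested. The full proof is in Appendix~\ref{app:lower}.
\end{proofsketch}

The sensors in Theorem~\ref{thm:lower} have H\"older densities with values in $[1/2,3/2]$ on $[0,1]^k$. By the argument of Remark~\ref{rem:ass}, these POMDPs also satisfy the continuity, covering-number and ball-mass conditions of \citet{Kong26}, for the discrete metric on states and with constants independent of $n$. Hence no guarantee that depends only on those constants can decay faster than $n^{-1/q_0}$. This does not contradict their gap-dependent bound.

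The hard POMDP above depends on $n$. Most of the slowdown remains when it may not.

\begin{theorem}[A Single Slow POMDP]\label{thm:fixed}
There is one POMDP in $\CM$ such that, for all sufficiently large $n$,
\[
V^*-\EE\hat V_n\ \ge\ c\,(\log n)^{-3}\,n^{-(1-w_0)/q_1}.
\]
\end{theorem}
\begin{proofsketch}
The first observation selects one of countably many hard problems. For every budget, one of them is still unresolved and has probability of order $(\log n)^{-2}$. The full proof is in Appendix~\ref{app:fixed}.
\end{proofsketch}

\subsection{Balanced Voro-POMCPOW}
Because the exponent is exact, optimizing it compares the solvers themselves.

\begin{corollary}[Parameter Design]\label{cor:design}
\leavevmode
\begin{enumerate}
\item[(i)] If $p_t=p$ and $\theta_t=\theta$ at all depths, then the minimum of $q_0$ over $w_0,\dots,w_{L-1}$ is
\[
\frac1{p(1-\theta)}+d\sum_{i=1}^L\theta^{-i}.
\]
For $p=\theta=1/2$ this equals $4+d(2^{L+1}-2)$.
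\item[(ii)] If $p_t=\theta_t=w_t=1/2$ and $d\le4$, then $q_0=(8\cdot4^L+4)/3$.
\item[(iii)] Always $q_0\ge2+dL$. Equality holds if and only if
\[
f_t=2+d(L-t)\quad(t\le L),\qquad w_t=d/f_t\quad(t<L).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Averaging the two terms of $u_t$ with weights $w_t$ and $1-w_t$ gives $u_t\ge d+q_{t+1}$, with equality exactly when $w_t=d/(d+q_{t+1})$. Also $q_t\ge u_t$, with equality exactly when $f_t=u_t$. This proves (iii). The recursion is monotone, so in (i) the best choice gives $q_L=f$ and $q_t-f=(q_{t+1}-f+d)/\theta$. In (ii), $q_L=4$ and $q_t=4q_{t+1}-4$.
\end{proof}

One solution of (iii), which we call \emph{balanced}, is
\begin{equation}\label{eq:balanced}
B_t(N,s)=\beta_t\,\frac{N^{1-1/f_t}}{s},\qquad w_t=\frac d{f_t},\qquad f_t=2+d(L-t).
\end{equation}
It changes only the exponents in the solver and does not need to know $n$. The value $2+dL$ is familiar: it is the gap-free regret exponent of H\"older contextual bandits with a $kL$-dimensional context (cf.~\citealp{Rigollet10}).

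Tuning the single parameter $\eta$ to the horizon cannot give linear growth. Let $L\ge2$. If $1-\eta\le2\log L/L$, the first term in (i) is at least $L^2/(4\log^2L)$. Otherwise $\eta^{-L}\ge L^2$.

\section{Numerical Values}
Table~\ref{tab:values} evaluates the formulas for Lipschitz problems with scalar observations. The entries follow from the theorems, and no simulations were run. The column $L=2$ corresponds to the experiment of \citet{Kong26}. It describes the class that contains their benchmark and does not assert that the benchmark itself is slow.

\begin{table}[h]
\centering
\caption{Exponent $q$ in the rate $n^{-1/q}$ for $d=1$. Smaller is better.}
\label{tab:values}
\begin{tabular}{lrrrrr}
\toprule
Parameters & $L=1$ & $2$ & $3$ & $4$ & $5$\\
\midrule
$\eta=w_t=1/2$, worst case & 12 & 44 & 172 & 684 & 2732\\
$\eta=w_t=1/2$, one fixed POMDP (at least) & 8 & 24 & 88 & 344 & 1368\\
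$\eta=1/2$ with the best $w_t$, worst case & 6 & 10 & 18 & 34 & 66\\
Balanced design \eqref{eq:balanced}, worst case & 3 & 4 & 5 & 6 & 7\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined the worst-case convergence exponent of Voro-POMCPOW as a function of its parameters. Partitioning error and search error compound from one depth to the next. With a fixed bonus, the exponent grows exponentially in the horizon. A bonus that decays at the same rate as the error of the subtree below it makes the growth linear.

\paragraph{Limitations}
The horizon is fixed, and we do not track how the constants or the power of the logarithm depend on it. The upper bound assumes two-sided ball mass and continuity of $Q^*$ in the whole history. These conditions differ from those of \citet{Kong26}, and we do not claim the upper bound under theirs alone. The balanced design needs the value of $k/\alpha$. Continuous actions and backups other than the mean are not covered.

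\clearpage
\appendix
\section*{Supplementary Materials}

\section{Algorithm and Basic Properties}\label{app:alg}
Each simulation draws a fresh initial state and calls \textsc{Simulate} at the root with $t=0$. Ties are broken in a fixed order.

\begin{algorithm}[h]
\caption{Voro-POMCPOW \citep{Kong26}, with depth-dependent parameters}
\begin{algorithmic}[1]
\Procedure{Simulate}{$x,v,t$}
\State $a\gets\arg\max_a\{\hat Q(v,a)+B_t(N(v),N(v,a))\}$
\State $G\gets r_t(x,a)$
\If{$t<L$}
  \State sample the next state $x'$ and observation $z$
  \If{$(v,a)$ has at most $k_zN(v,a)^{w_t}$ centers}
    \State add $z$ as a center; \ $G\gets G+\textsc{Rollout}(x',t+1)$
  \Else
    \State $j\gets$ number of the center nearest to $z$; \ $G\gets G+\textsc{Simulate}(x',vaj,t+1)$
  \EndIf
\EndIf
\State increment $N(v)$ and $N(v,a)$; include $G$ in the mean $\hat Q(v,a)$
\State \Return $G$
\EndProcedure
\end{algorithmic}
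\end{algorithm}

\paragraph{Number of centers.}
Call a pair $(v,a)$ an \emph{edge}, and number its centers in order of creation. Write $w=w_t$. The number $m(s)$ of centers after $s$ visits is deterministic, and
\begin{equation}\label{eq:m}
\min\{1,k_z/2\}\,s^w\le m(s)\le(k_z+1)s^w\qquad(s\ge1).
\end{equation}
The upper bound follows from the creation rule. The lower bound follows by induction from $m(1)=1$. Either $m(s+1)=m(s)+1$, and we use $(s+1)^w\le s^w+1$, or $m(s+1)=m(s)>k_zs^w\ge(k_z/2)(s+1)^w$.

\paragraph{Simulations are episodes.}
Given the earlier simulations, the actions in simulation $i$ depend only on its own history and on the independent rollout randomization. So simulation $i$ is an episode of the true POMDP, under a policy $\pi_i$ determined by the current tree.

Condition further on its history $h$ up to depth $t$. This determines whether it visits a given edge $(v,a)$ at that depth, and whether it creates a center there. If it visits the edge, its reward has conditional mean $r(h,a)$ and its next observation has conditional law $P(\cdot\mid h,a)$. The successive visits to the edge are stopping times for this filtration. Martingale inequalities can therefore be applied along those visits, with zero terms for visits that do not occur.

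\section{Proof of Theorem~\ref{thm:node}}\label{app:node}
Increasing $u$ weakens the hypothesis, so we may assume $u\ge f$. Then $q=(u-1/p)/\theta$ and $\lambda:=1/(pu)\in(0,1)$. Comparing exponents shows that
\[
s^{-1/u}=\bigl[(N^\theta/s)^p\bigr]^{\lambda}\bigl[N^{-1/q}\bigr]^{1-\lambda}\qquad(s,N\ge1).
\]
Put $\Lambda'=(\Lambda\beta^{-\lambda})^{1/(1-\lambda)}$. Since $x^\lambda y^{1-\lambda}\le x+y$,
\[
\Lambda s^{-1/u}\le B(N,s)+\Lambda'N^{-1/q}.
\]
Thus, when the node count is $N'\ge1$, the action in the hypothesis has index at least $\mu-\Lambda'(N')^{-1/q}$. So does the selected action.

Take any action selected $s+1$ times in the first $N$ visits, with $s\ge1$. Let $\bar G$ be the mean of its first $s$ returns. Its last selection happened at a node count $N'\in[s,N]$, so $\bar G+B(N,s)\ge\mu-\Lambda's^{-1/q}$. Using $p\le1$ and $q\ge f>1$,
\[
s(\mu-\bar G)\le\Lambda's^{1-1/q}+\beta N^{p\theta}s^{1-p}
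\le\Lambda'N^{1-1/q}+\beta N^{1-1/f}\le(\Lambda'+\beta)N^{1-1/q}.
\]
The last return of each selected action falls short of $\mu$ by at most $2V_{\max}$. Summing over the actions and dividing by $N$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
For a given edge, let $h_i,r_i,z_i$ be the true history, the reward and the next observation at its $i$th visit. Let $n_j(s)$ be the number of its first $s$ visits that are passed to child $j$.

\begin{lemma}\label{lem:good}
There is a constant $C_1$ such that, with $\rho_j=(C_1\ell/j)^{1/k}$, the following holds with probability at least $1-\delta/2$. For every edge $(v,a)$, at any depth $t$, and every count $s\ge1$ that it reaches within $n$ simulations:
\begin{enumerate}
\item[(a)] $\bigl|\sum_{i\le s}\bigl(r_i+V^*(h_iaz_i)-Q^*(h_i,a)\bigr)\bigr|\le C\sqrt{s\ell}$, where the $V^*$ term is absent if $t=L$;
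\item[(b)] if $t<L$ and $j\le m(s)$, every point of $\CZ$ is within $\rho_j$ of one of the first $j$ centers;
\item[(c)] if $t<L$, then $n_j(s)\le C\ell s^{1-w_t}$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Label an edge by the actions and center numbers along its path. There are at most $Cn^{L+2}$ triples of a label, a count $s$ and a number $j$. It suffices to bound each failure probability by $Cne^{-C'\ell}$, with $C'$ as large as we wish.

Part (a) is the Azuma--Hoeffding inequality, by Appendix~\ref{app:alg}.

For (b), put $\rho=\rho_j/2$. There is nothing to prove if $\rho>1$. Otherwise take a maximal $\rho$-separated subset of $\CZ$. The balls of radius $\rho/3$ around its points are disjoint, so it has at most $K(3/\rho)^k\le Cn$ points. The probability that $j$ centers exist and all miss a given ball of radius $\rho$ is at most $\exp(-j\rho^k/K)=\exp(-C_1\ell/(2^kK))$. If every such ball around the separated set is hit, (b) holds.

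For (c), let $I_i$ indicate that visit $i$ occurs, creates no center, has $j\le m(i)$, and has $z_i$ within $\rho_{m(i)}$ of center $j$. When (b) holds, $n_j(s)\le\sum_{i\le s}I_i$. The conditional mean of $I_i$ is at most $K\rho_{m(i)}^k\le C\ell i^{-w_t}$, by Assumption~\ref{ass:ball} and \eqref{eq:m}. This remains true when $\rho_{m(i)}>1$, since $K\ge1$. Hence $\EE\exp(\sum_{i\le s}I_i)\le\exp(C\ell s^{1-w_t})$, and Markov's inequality gives (c).
\end{proof}

We work on this event. The letter $\Lambda$ denotes quantities of the form $C\ell^C$.

\paragraph{Step 1: Drift within a node.}
For a node $v=(a_0,j_1,\dots,a_{t-1},j_t)$, let $h_v$ be the history formed by its actions and centers. Put $\omega_v=H\sum_{i\le t}\rho_{j_i}^\alpha$. When an observation is passed to child $j$, at least $j$ centers exist and center $j$ is the nearest. By (b), the observation is within $\rho_j$ of that center. Thus every true history $h$ that ever reaches $v$ satisfies
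\begin{equation}\label{eq:drift}
|Q^*(h,a)-Q^*(h_v,a)|\le\omega_v,\qquad|V^*(h)-V^*(h_v)|\le\omega_v .
\end{equation}

\paragraph{Step 2: Induction hypothesis.}
Let $\hat Q_{v,a}(s)$ and $\hat V_v(N)$ be the means of the first $s$ returns of an edge and the first $N$ returns of a node. We show that at depth $t$, for all counts reached,
\begin{align}
\hat Q_{v,a}(s)&\ge Q^*(h_v,a)-C\omega_v-\Lambda s^{-1/u_t},\label{eq:Q}\\
\hat V_v(N)&\ge V^*(h_v)-C\omega_v-\Lambda N^{-1/q_t}.\label{eq:V}
\end{align}
At depth $L$, \eqref{eq:Q} follows from (a) and \eqref{eq:drift}. At any depth, \eqref{eq:Q} implies \eqref{eq:V}: apply Theorem~\ref{thm:node} to an action that is optimal at $h_v$, with $\mu=V^*(h_v)-C\omega_v$.

\paragraph{Step 3: The observation layer.}
Assume \eqref{eq:V} at depth $t+1$. Fix an edge at depth $t$ and a count $s$. Write $w=w_t$, $q=q_{t+1}$, $m=m(s)$ and $n_j=n_j(s)$. By \eqref{eq:V} and \eqref{eq:drift}, the returns of child $j$ sum to at least
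\[
\sum_{i\le s:\ i\text{ passed to }j}V^*(h_iaz_i)-Cn_j(\omega_v+H\rho_j^\alpha)-\Lambda n_j^{1-1/q}.
\]
Each of the $m$ rollouts returns at least $V^*(h_iaz_i)-2V_{\max}$. Add these bounds and the rewards $r_i$, and use (a) and \eqref{eq:drift}. This gives
\[
s\hat Q_{v,a}(s)\ge s\bigl(Q^*(h_v,a)-C\omega_v\bigr)-C\sqrt{s\ell}-Cm-C\sum_jn_j\rho_j^\alpha-\Lambda\sum_jn_j^{1-1/q}.
\]
By concavity, $\sum_jn_j^{1-1/q}\le m^{1/q}s^{1-1/q}\le Cs^{1-(1-w)/q}$. Since $q\ge2$, this also bounds $\sqrt s$ and $m$ up to constants. By (c) and $d\ge1$,
\[
\sum_jn_j\rho_j^\alpha\le\Lambda s^{1-w}\sum_{j\le m}j^{-1/d}
\le\Lambda s^{1-w}m^{1-1/d}\sum_{j\le m}\frac1j\le\Lambda s^{1-w/d}.
\]
As $1/u_t=\min\{w/d,(1-w)/q\}$, this proves \eqref{eq:Q} at depth $t$.

\paragraph{Step 4: The root.}
At the root $\omega_v=0$, so $V^*-\hat V_n\le\Lambda n^{-1/q_0}$. Let $a^i$ be the first action of $\pi_i$. The $i$th return has conditional mean $V^{\pi_i}\le Q^*(a^i)$. By Azuma--Hoeffding, with probability at least $1-\delta/2$,
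\[
0\le\frac1n\sum_{i\le n}\bigl(V^*-Q^*(a^i)\bigr)\le V^*-\hat V_n+C\sqrt{\ell/n}.
\]
This gives the lower bound on $V^*-\hat V_n$. It also gives the bound for $\hat a$, which is selected at least $n/A$ times. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\CZ=[0,1]^k$ with the maximum norm. A ball of radius $\rho\le1$ has volume between $\rho^k$ and $(2\rho)^k$. Every state emits an independent uniform observation unless stated otherwise. The \emph{null state} is absorbing and has zero rewards.

A \emph{problem at depth $t$} is a POMDP that starts at depth $t$ in a known state, and is solved with the parameters of depths $t,\dots,L$. It has two actions at every depth, except that an \emph{edge problem} has only one at depth $t$. Define the regret of a run by
\[
R(N)=\sum_{i\le N}(V^*-V^{\pi_i}).
\]
It is nonnegative and nondecreasing, and $\EE R(N)=N(V^*-\EE\hat V_N)$.

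A family of problems $M_\eps$, defined for all small $\eps>0$, is \emph{$q$-hard} if the following hold.
\begin{enumerate}
\item[(H1)] The state space is finite, all predictive laws are uniform, and Assumption~\ref{ass:holder} holds.
\item[(H2)] $V^*=0$, and from every history every policy has expected remaining return in $[-\eps,\eps]$. In particular, $R(N)\le\eps N$.
\item[(H3)] There are $g\in(0,1]$, $N_0\ge0$ and $\tau>0$, independent of $\eps$, such that
\[
\EE R(N)\ge g\eps(N-N_0)\qquad\text{for all }N\le\tau\eps^{-q}.
\]
\end{enumerate}
Conditions (H1) and (H2) are immediate in Lemmas~\ref{lem:tie}, \ref{lem:dilute} and~\ref{lem:starve}. In the proofs we drop the subscript $t$.

\begin{lemma}[Near tie]\label{lem:tie}
There is an $f_t$-hard family at depth $t$.
\end{lemma}
\begin{proof}
The two actions pay $0$ and $-\eps$ and lead to the null state. Suppose that the worse action is selected fewer than $N/4$ times in $N\ge4$ visits. At the last selection of the better action, its count and the node count were at least $N/2$. The count of the worse action was below $N/4$. Comparing the two indices gives
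\[
\eps\ge\beta(N/2)^{p\theta}\bigl((4/N)^p-(2/N)^p\bigr)=cN^{-1/f}.
\]
This is false for $N\le\tau\eps^{-f}$ if $\tau$ is small. Hence $R(N)\ge\eps N/4$ for $4\le N\le\tau\eps^{-f}$.
\end{proof}

\begin{lemma}[Fine signal]\label{lem:fine}
For $t<L$ there is a $(d/w_t)$-hard family of edge problems at depth $t$.
\end{lemma}
\begin{proof}
We use the standard signed bumps of nonparametric lower bounds. Fix a nonzero function $\varphi$ on $[0,1]^k$ that vanishes on the boundary, has integral zero, and has Lipschitz constant at most $\min\{1,H\}$. Then $|\varphi|\le\min\{1,H\}/2$. Put $\kappa=\int|\varphi|$.

Split the cube into $J^k$ equal subcubes $S$, where $J=\lfloor\eps^{-1/\alpha}\rfloor$. Given signs $\sigma=(\sigma_S)$, let $\phi$ equal $\sigma_S$ times the rescaled copy of $\varphi$ on $S$. Then $\int\phi=0$, $\int|\phi|=\kappa$, and
\[
\eps|\phi(z)-\phi(z')|\le\eps H\min\{1,JD(z,z')\}\le HD(z,z')^\alpha .
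\]
The first action pays $0$. The next state is a fair sign $Y$, which emits an observation with density $1+\eps Y\phi(z)$. The next action $a\in\{-1,1\}$ pays $(aY-\eps\kappa)/2$ and leads to the null state. The observation is marginally uniform and $\EE[Y\mid z]=\eps\phi(z)$. Thus $Q^*(z,a)=\eps(a\phi(z)-\kappa)/2$, and (H1) and (H2) hold for every $\sigma$.

If visit $i$ creates no center, $\pi_i$ takes a constant action on each of the $m(i)$ Voronoi cells $W$. Hence
\[
V^*-V^{\pi_i}\ge\frac\eps2\Bigl(\kappa-\sum_W\Bigl|\int_W\phi\Bigr|\Bigr).
\]
If it creates a center, the action is uniformly random and $V^*-V^{\pi_i}=\eps\kappa/2$. Let $U_i(\sigma)$ be the expectation of $\sum_W|\int_W\phi|$ for $m(i)$ independent uniform centers. Then $\EE R(N)\ge\frac\eps2(\kappa N-\sum_{i\le N}U_i)$.

The law of the centers does not depend on $\sigma$. For independent fair signs and a fixed cell $W$,
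\[
\EE_\sigma\Bigl|\int_W\phi\Bigr|\le\Bigl(\sum_S|W\cap S|^2\Bigr)^{1/2}\le(|W|J^{-k})^{1/2}.
\]
By Cauchy--Schwarz, $\EE_\sigma U_i\le(m(i)J^{-k})^{1/2}$. With $T=\tau\eps^{-d/w}$, it follows that
\[
\EE_\sigma\sum_{i\le T}\frac{U_i}{i}\le C(T^wJ^{-k})^{1/2}\le C\tau^{w/2}.
\]
Choose $\tau$ so that this is at most $\kappa/2$, and fix $\sigma$ with $\sum_{i\le T}U_i/i\le\kappa/2$. For every $N\le T$ we get $\sum_{i\le N}U_i\le\kappa N/2$, and so $\EE R(N)\ge\kappa\eps N/4$.
\end{proof}

\begin{lemma}[Dilution]\label{lem:dilute}
A $q$-hard family at depth $t+1$ yields a $q/(1-w_t)$-hard family of edge problems at depth $t$.
\end{lemma}
\begin{proof}
The first action pays $0$ and leads to the initial state of $M_\eps$, which emits a uniform observation. Condition on these observations $z_1,\dots,z_N$. They determine the loads $n_j=n_j(N)$, and child $j$ performs an ordinary run of length $n_j$ on $M_\eps$.

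Put $T=\tau\eps^{-q}$. Apply (H3) to the children with $n_j\le T$. The other children and the rollouts have nonpositive expected returns. Since $\sum_jn_j=N-m(N)$,
\begin{equation}\label{eq:dilute}
\EE R(N)\ge g\eps\Bigl(N-(1+N_0)m(N)-\frac1T\,\EE\sum_jn_j^2\Bigr).
\end{equation}

Let $i<i'$ be visits that create no center, and put $\Delta=D(z_i,z_{i'})$. Suppose they go to the same child. Its center is one of the first $m(i)$ centers, and among those it is nearest to both points. One of the two points is at distance at least $\Delta/2$ from it. So the open ball of radius $\Delta/2$ around that point contains none of the first $m(i)$ centers. These centers are independent of $z_i$ and $z_{i'}$, so the probability is at most
\[
2\,\EE\exp\bigl(-m(i)(\Delta/2)^k\bigr)\le\frac{2\cdot4^k}{m(i)}.
\]
The last step uses $\PP((\Delta/2)^k\le x)\le4^kx$. Summing over pairs and using \eqref{eq:m} gives $\EE\sum_jn_j^2\le CN^{2-w}$.

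If $N\le\tau'\eps^{-q/(1-w)}$ with $\tau'$ small, the last term inside the parentheses in \eqref{eq:dilute} is at most $N/4$. Also $(1+N_0)m(N)\le N/4+C$, since $w<1$. This proves (H3).
\end{proof}

\begin{lemma}[Starvation]\label{lem:starve}
Let $u>f_t$ and $q=(u-1/p_t)/\theta_t$. A $u$-hard family of edge problems at depth $t$ yields a $q$-hard family at depth $t$. With probability at least $c$, its optimal first action is selected at most $C\eps^{-u}$ times throughout the range of $N$ in (H3). The other first action is suboptimal by at least $c\eps$.
\end{lemma}
\begin{proof}
Let $g,N_0,\tau$ be the constants of the edge problem, and call its first action \emph{risky}. Add a \emph{safe} action that pays $-g\eps/8$ and leads to the null state.

The subtree of the risky action uses only its own counts. We may therefore generate an infinite run of the edge problem in advance, and use its $s$th simulation at the $s$th risky selection. Let $R'$ be the regret of that run and $\bar G(s)$ the mean of its first $s$ returns. If the risky action is selected $S$ times in $N$ visits, then
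\begin{equation}\label{eq:split}
R(N)=R'(S)+\tfrac18g\eps(N-S).
\end{equation}

Put $s_0=\lfloor\tau\eps^{-u}\rfloor$. For small $\eps$ we have $\EE R'(s_0)\ge g\eps s_0/2$. Since $R'(s_0)\le\eps s_0$,
\[
\PP\bigl(R'(s_0)\ge\tfrac38g\eps s_0\bigr)\ge g/8 .
\]
The variable $s_0\bar G(s_0)+R'(s_0)$ is a sum of martingale differences, with variance at most $V_{\max}^2s_0$. By Chebyshev's inequality it exceeds $g\eps s_0/8$ with probability at most $C/(\eps^2s_0)$. This tends to zero, because $u>f\ge2$. So for small $\eps$ the event
\[
E=\{\bar G(s_0)\le-g\eps/4\}
\]
has probability at least $g/16$.

Choose $\tau'$ so that $B(N,s_0)\le g\eps/8$ for all $N\le T':=\tau'\eps^{-q}$. This is possible because $p(u-\theta q)=1$. On $E$, when the risky action has count $s_0$ and the node count is at most $T'$, its index is at most $-g\eps/8$. The index of the safe action is strictly larger. Hence, on $E$, we have $S\le s_0$ for all $N\le T'$.

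It remains to verify (H3). If $2s_0\le N\le T'$, then \eqref{eq:split} gives $\EE R(N)\ge g^2\eps N/256$. If $N<2s_0$, put $s=\lceil N/2\rceil\le s_0$. Either $S\ge s$ or $N-S\ge s$. Since $R'$ is nondecreasing and $R'(s)\le\eps s$, both cases give $R(N)\ge\frac g8R'(s)$. Therefore $\EE R(N)\ge\frac18g^2\eps(N/2-N_0)$.
\end{proof}

\paragraph{Assembly.}
We construct a $q_t$-hard family at each depth $t$, by backward induction. If $u_t\le f_t$, which includes the case $t=L$, then $q_t=f_t$ and Lemma~\ref{lem:tie} applies. Otherwise Lemma~\ref{lem:fine} or Lemma~\ref{lem:dilute} gives a $u_t$-hard family of edge problems, according to which term attains the maximum in \eqref{eq:rec}. Lemma~\ref{lem:starve} then gives a family with exponent $(u_t-1/p_t)/\theta_t=q_t$.

By (H1), the family at depth $0$ lies in $\CM$. For large $n$, take $\eps=(\tau/n)^{1/q_0}$, with $\tau$ the constant of this family. Then (H3) gives $V^*-\EE\hat V_n\ge g\eps/2$. The upper bound on the supremum is Theorem~\ref{thm:upper} with $\delta=1/n$.

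Finally, if $u_0>f_0$, then $q_0>u_0$ and $\eps^{-u_0}=o(n)$. By Lemma~\ref{lem:starve}, the safe action is the most visited one with probability at least $c$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\paragraph{Step 1: The POMDP.}
Let $M_\eps$ be the $q_1$-hard family at depth $1$ from Appendix~\ref{app:lower}, with constants $g,N_0,\tau$. For $b\ge b_0$, choose disjoint intervals $I_b\subset[0,1]$ of length $1/(2b^2)$. Let $\chi_b$ vanish outside $I_b$, equal $1$ on its middle half, and be linear on the two remaining pieces. It is $8b^2$-Lipschitz.

The root has one action, which pays $0$. The next state contains a uniform point $z\in[0,1]^k$. This point is observed exactly and is kept in the state. Let $y$ be its first coordinate. If $y\in I_b$, the process continues as $M_{2^{-b}}$, with all rewards multiplied by $\chi_b(y)$. If $y$ lies in no $I_b$, all later rewards are zero and all later observations are uniform.

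All predictive laws are uniform, and the optimal value is $0$ both before and after the first observation. Below the root, $Q^*=\sum_b\chi_b(y)Q_b^*$, where $Q_b^*$ is the action value in $M_{2^{-b}}$ and $|Q_b^*|\le2^{-b}$. Take $b_0$ so large that these problems are defined and $\sum_{b\ge b_0}8b^22^{-b}\le H$. Then Assumption~\ref{ass:holder} holds, so the POMDP belongs to $\CM$.

\paragraph{Step 2: An unresolved scale.}
Use Lemma~\ref{lem:good} with $\delta=1/2$. With probability at least $3/4$, parts (b) and (c) hold for the root edge. This event depends only on the first observations of the $n$ simulations. On it, every child of the root has load at most $T=C\ell n^{1-w_0}$.

Let $b$ be the least integer with $\tau2^{bq_1}\ge T$. For large $n$ we have $b_0\le b\le C\ell$ and $2^{-b}\ge cT^{-1/q_1}$. By Chebyshev's inequality, with probability at least $3/4$, at least $n|I_b|/8$ first observations have $y$ in the middle quarter of $I_b$. Let $E$ be the intersection of the two events, so that $\PP(E)\ge1/2$.

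\paragraph{Step 3: Many visits go to children at that scale.}
Call a child \emph{clean} if every observation passed to it has $y$ in the middle half of $I_b$. On $E$, the observations passed to child $j$ are within $2\rho_j$ of each other. So a child that receives a point from the middle quarter is clean whenever $2\rho_j\le|I_b|/8$.

At most $C\ell^{1+2k}$ numbers $j$ violate this inequality, and those children receive at most $C\ell^{1+2k}T$ visits in total. Another $m(n)\le Cn^{w_0}$ visits create centers. Both quantities are $o(n/\ell^2)$. Hence, on $E$ and for large $n$, the clean children receive at least $cn/\ell^2$ visits.

\paragraph{Step 4: Regret.}
Condition on all $n$ first observations. Every simulation has nonpositive expected return. A clean child performs an ordinary run on $M_{2^{-b}}$, and on $E$ its length is within the range of (H3). Therefore
\[
n(V^*-\EE\hat V_n)\ge\PP(E)\,g2^{-b}\bigl(cn/\ell^2-N_0m(n)\bigr)\ge c\,n\,\ell^{-2}\bigl(\ell n^{1-w_0}\bigr)^{-1/q_1}.
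\]
Since $q_1\ge1$, the theorem follows. \qed

\end{document}
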